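# OSCILLATING REGULARIZATION IN THE CONTINUOUS NEWTON-LIKE METHOD: AN EXACT CONVERGENCE CRITERION AND WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized Newton dynamic $v\in T(x)$, $\lambda(t)\dot x+\dot v+v=0$ of Attouch and Svaiter, where $T$ is a maximal monotone operator having a zero. The parameter $\lambda$ may oscillate. We assume that, up to bounded factors, it is nonincreasing and loses at most a fixed factor when time doubles. In infinite dimension, all trajectories of all such operators converge weakly if and only if $t+\log\lambda(t)$ is at finite distance, in $L^2(dt/(1+t))$, from a nondecreasing function. Otherwise some trajectory tends to infinity. For periodic $\lambda$ the criterion reduces to $\lambda+\dot\lambda\ge0$. When $\sup\lambda/\inf\lambda\le\Lambda$, the residual is $O(t^{-1/(2+\chi)})$ with $\chi=(\sqrt\Lambda-1)^2/(2\sqrt\Lambda)$. In infinite dimension this is optimal up to an absolute factor in front of $\chi$. In finite dimension, and for subdifferentials, the standing assumption on $\lambda$ alone gives weak convergence.

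**Mathematics Subject Classification:** 34G25, 47H05, 47J35, 49M15, 90C25.

**Keywords:** Maximal monotone operators, Levenberg–Marquardt regularization, unbounded trajectories, parametric instability, Lyapunov analysis, lower bounds.

## 1 Introduction

Consider a maximal monotone operator $T$ on a real Hilbert space $H$, with $T^{-1}(0)\neq\emptyset$. To find a zero of $T$, Attouch and Svaiter [4] proposed the system

$$v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0. \tag{1}$$

Here, and throughout, $\lambda:[0,+\infty)\to(0,+\infty)$ is locally absolutely continuous. For smooth $T$, system (1) is the continuous Levenberg–Marquardt method $(\lambda I+T'(x))\dot x=-T(x)$. By [4, Theorem 4.4], $x(t)$ converges weakly to a zero of $T$ when $\lambda$ is bounded above and

$$\liminf_{t\to+\infty}\dot\lambda(t)/\lambda(t)>-1. \tag{2}$$

By [4, Lemma 4.2], $x$ is bounded when

$$\lambda+\dot\lambda\ge0\quad\text{almost everywhere}. \tag{3}$$

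For constant $\lambda$, [4, Theorem 6.1] gives $\|v(t)\|=o(t^{-1/2})$.

Conditions (2) and (3) are usually read as saying that $\lambda$ must not vanish too quickly. But they also restrict parameters that stay between two positive constants, although $\dot\lambda$ does not occur in (1). We determine how much of this restriction is necessary.

Our standing assumption involves no derivative: there are $L\ge1$ and $p\ge0$ such that

$$\frac1L\le\frac{\lambda(s)}{\lambda(t)}\le L\Big(\frac{1+t}{1+s}\Big)^p\qquad(0\le s\le t). \tag{4}$$

It holds whenever $(1+t)^p\lambda(t)$ stays between two positive constants. It excludes exponentially decaying parameters, which we do not treat. Set $\ell(t)=t+\log\lambda(t)$, so that (3) says that $\ell$ is nondecreasing. Under (4), the exact condition for weak convergence, for all operators on an infinite-dimensional space, turns out to be

$$\int_0^{+\infty}\frac{|\ell(t)-g(t)|^2}{1+t}\,dt<+\infty\quad\text{for some nondecreasing } g:[0,+\infty)\to\mathbb R. \tag{5}$$

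When (5) fails, we construct a trajectory with $\|x(t)\|\to+\infty$. This happens for $\lambda(t)=2+\sin 2t$, and even for some smooth parameters tending to $1$.

The trajectory turns slowly around a zero $\hat x$ of $T$, always into new directions. Small pulses are added to $\langle x-\hat x,v\rangle$ around the times when $\ell$ decreases, and these increase the distance to $\hat x$. The gain is linear in the size of the pulses, while the cost of keeping the operator monotone is quadratic.

Section 2 collects basic estimates. Under (4), section 3 proves that (5) is sufficient, and section 4 that it is necessary in infinite dimension. Section 5 shows that, for periodic $\lambda$, any violation of (3) allows polynomial growth in infinite dimension. Section 6 treats parameters with $\sup\lambda/\inf\lambda\le\Lambda$ and bounds the worst-case decay exponent of $\|v\|$ from both sides. This exponent is of order $\Lambda^{-1/2}$ for large $\Lambda$. Section 7 proves that (4) alone gives convergence if $H$ is finite-dimensional or $T$ is a subdifferential. Section 8 contains examples.

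Several works have developed [4]. Attouch, Redont and Svaiter [3] consider feedback parameters and parameters of bounded variation. Structured and penalized problems are studied in [1, 8]. The closest negative result for (1) is that of Attouch and Baillon [2], where a trajectory converges weakly but not strongly. Bolte and Pauwels [7] give a nonconvergent trajectory of the unregularized Newton flow. To our knowledge, the literature contains no unbounded trajectory of (1) for a solvable inclusion with $\lambda$ between two positive constants, and no rate that is independent of the variation of $\lambda$.

We borrow three devices. Our Lyapunov functions modify those of [4] by a weighted residual term, in the spirit of the proximal estimates of Brézis and Lions [9] and Güler [10]. Bauschke and Tung [6] use the cone over a curve with Gaussian kernel to obtain bounded proximal iterates that do not converge strongly. We use the same cone, but must make the radius grow. Finally, the least concave majorant in section 4 is the classical tool of isotonic regression [5].

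## 2 Properties of trajectories

Write $\mu=1/\lambda$. A *trajectory* is a pair $(x,v)$ of locally absolutely continuous functions on $[0,+\infty)$ that satisfies the inclusion in (1) everywhere and the equation almost everywhere. The letters $c,C$ denote positive constants that may depend on $\lambda$ and on the trajectory. We write $f\asymp h$ for $ch\le f\le Ch$. Statements about derivatives hold outside a null set. Under (4), $\lambda$ is bounded above and $\int_0^t\mu^j\asymp t\mu(t)^j$ for $t\ge1$, $j=1,2$.

By [4, Theorem 2.4], each point of the graph of $T$ is the initial value of a unique trajectory. It is recovered from $z=x+\mu v$ through

$$x=(I+\mu T)^{-1}z,\qquad \dot z=-\Big(1+\frac{\dot\lambda}{\lambda}\Big)\big(z-(I+\mu T)^{-1}z\big). \tag{6}$$

By [4, Proposition 3.1], the function $D=-\langle v,\dot v\rangle$ satisfies

$$\|\dot v\|^2\le D. \tag{7}$$

In particular $\|v\|$ is nonincreasing.

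In all estimates we fix an arbitrary zero of $T$ and translate it to the origin. Then $G=\langle x,v\rangle\ge0$, and (1) gives

$$\frac{d}{dt}\frac12\|x\|^2=-\mu G-\mu\langle x,\dot v\rangle,\qquad \langle\dot x,v\rangle=-\mu(\|v\|^2-D). \tag{8}$$

We use Opial's lemma [11] in the following form. If $v(t)\to0$ and $\|x(t)-\hat x\|$ converges for every $\hat x\in T^{-1}(0)$, then $x(t)$ converges weakly to a zero of $T$. Indeed, weak cluster points are zeros, because the graph of $T$ is sequentially closed in the weak-strong topology.

**Lemma 2.1.** *Let $m\ge0$ be right-continuous and locally of bounded variation, with $dm\le\mu\,dt$ as measures. Then*

$$d\Big(\frac12\|x\|^2+mG\Big)\le\Big(|m-\mu|\,\|x\|\sqrt D-m\mu\|v\|^2+m\mu D\Big)dt. \tag{9}$$

*Proof.* Since $G\ge0$, we have $d(mG)\le(\mu G+m\langle\dot x,v\rangle+m\langle x,\dot v\rangle)\,dt$. Now use (8) and (7). □

For $k\ge0$ put

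$$I_k=[2^k,2^{k+1}],\quad \mu_k=\mu(2^k),\quad r_k=\|v(2^k)\|,\quad a_k=2^{k/2}\mu_kr_k,\quad S_k=1+\sum_{j\le k}a_j.$$

**Lemma 2.2.** *Assume (4). Then $\int_{I_k}\|\dot v\|^2\le r_k^2$, and*

$$\sup_{I_k}\|x\|\le CS_k,\qquad \int_{I_k}\mu G\le CS_k^2,\qquad \Big\|\int_{I_k}\mu v\Big\|\le CS_k. \tag{10}$$

*If $\sum a_k<+\infty$, then $x(t)$ converges weakly to a zero of $T$ and $\|v(t)\|=o(\lambda(t)/\sqrt t)$.*

*Proof.* The first bound follows by integrating (7). It implies $\int_{I_k}\mu\|\dot v\|\le Ca_k$. By (8), $\frac d{dt}\|x\|\le\mu\|\dot v\|$, which gives the first estimate in (10). The second follows by integrating (8), and the third from $\mu v=-\dot x-\mu\dot v$.

If $\sum a_k<+\infty$, then $\mu\|\dot v\|$ is integrable, so $\|x\|$ converges. Moreover, $a_k\to0$ gives the stated rate. Opial's lemma applies. □

The next lemma lets us construct a trajectory before its operator.

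**Lemma 2.3.** *Let $(x,v)$ be a locally absolutely continuous solution of $\lambda\dot x+\dot v+v=0$ on $[t_1,+\infty)$. Suppose that, for all $s,t\ge t_1$,*

$$\langle x(t),v(t)\rangle\ge0,\qquad\langle x(t)-x(s),v(t)-v(s)\rangle\ge0.$$

*Then $(x,v)$ is the restriction of a trajectory of a maximal monotone operator $T$ with $0\in T(0)$.*

*Proof.* The points $(x(t),v(t))$, together with $(0,0)$, form a monotone set. Extend it to a maximal monotone operator $T$ by Zorn's lemma. Then $z=x+\mu v$ solves (6) on $[t_1,+\infty)$. The right-hand side of this differential equation is locally integrable in $t$ and globally Lipschitz in $z$, with a locally integrable constant. Hence $z$ extends backwards to time $0$, and defines the required trajectory. □

## 3 A sufficient condition for convergence

The analysis in [4] corresponds to $m=\mu$ in Lemma 2.1, a choice that requires (3). It is enough that $m$ be close to $\mu$.

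**Lemma 3.1.** *Under (4) and (5), there is a function $m$ as in Lemma 2.1 such that $m\asymp\mu$ and $m/\mu-1\in L^2(dt/(1+t))$.*

*Proof.* For $s\le t$, (4) gives

$$\ell(s)-\ell(t)\le\log L+p\log(1+t-s)-(t-s)\le C_0.$$

Thus the nondecreasing function $g_0(t)=\max_{[0,t]}\ell$ satisfies $g_0-C_0\le\ell\le g_0$. Replacing $g$ by $\min\{g_0,\max\{g,g_0-C_0\}\}$ does not increase $|\ell-g|$. We may therefore assume that $|\ell-g|\le C_0$, and also that $g$ is right-continuous.

Let $k$ solve $\dot k+k=e^{g-\ell}$ with $k(0)=1$. Then $k\asymp1$. The Cauchy–Schwarz inequality gives

$$(k(t)-1)^2\le\int_0^te^{s-t}\big(e^{g(s)-\ell(s)}-1\big)^2ds,$$

so $k-1\in L^2(dt/(1+t))$ by Fubini's theorem. Set $m=ke^{t-g}$. Then $m/\mu=ke^{\ell-g}$ has the required properties. Since $e^{-g}$ is nonincreasing, $dm\le(k+\dot k)e^{t-g}dt=\mu\,dt$. □

**Theorem 3.2.** *Assume (4) and (5), and let $T$ be maximal monotone with a zero. Along every trajectory, $x(t)$ converges weakly to a zero of $T$, and $\|v(t)\|=o(\lambda(t)/\sqrt t)$.*

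*Proof.* Take $m$ from Lemma 3.1, and put

$$P(t)=\int_0^tm\mu,\qquad E=\frac12\|x\|^2+mG+\frac12P\|v\|^2.$$

For large $t$ we have $P\asymp t\mu^2$, and hence $m\mu\le P/2$. By (9),

$$dE+\frac12m\mu\|v\|^2dt\le\Big(|m-\mu|\|x\|\sqrt D-\frac P2D\Big)dt\le\frac{(m-\mu)^2}{P}E\,dt.$$

The coefficient $(m-\mu)^2/P$ is integrable at infinity. Therefore $E$ has a finite limit and $\int^{+\infty}\mu^2\|v\|^2<+\infty$. Since $\|v\|$ is nonincreasing,

$$t\mu(t)^2\|v(t)\|^2\le C\int_{t/2}^t\mu^2\|v\|^2\longrightarrow0.$$

This is the stated rate. As $x$ is bounded, it also implies $mG\to0$ and $P\|v\|^2\to0$. Hence $\|x\|$ converges, and Opial's lemma applies. □

## 4 Unbounded trajectories

In this section $H$ is infinite-dimensional, so it contains a copy of $L^2(\mathbb R)$.

### 4.1 Trajectories on a Gaussian cone

Let $\gamma(\theta)\in L^2(\mathbb R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-\theta)^2}$. Put $\nu=\gamma''+\gamma$ and $K(a)=e^{-a^2/2}$. Then

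$$\langle\gamma(\theta),\gamma(\theta+a)\rangle=K(a),\quad \langle\gamma'(\theta),\gamma(\theta+a)\rangle=aK(a),\quad \langle\nu(\theta),\gamma(\theta+a)\rangle=a^2K(a). \tag{11}$$

The vectors $\gamma,\gamma',\nu$ are orthogonal, with norms $1,1,\sqrt2$, and $\|\gamma''\|=\sqrt3$.

Given scalar functions $\beta$ and $\omega$, we look for $R>0$, $\theta\in\mathbb R$ and $n\in H$, depending on time, and set

$$x=R\gamma(\theta),\qquad v=R\big(\beta\gamma(\theta)-\omega\gamma'(\theta)+n\big). \tag{12}$$

Write $\rho=\dot R/R$ and $\zeta=\langle n,\nu(\theta)\rangle$. Substitution shows that $\lambda\dot x+\dot v+v=0$ holds if

$$(\lambda+\beta)\rho+\omega\dot\theta=-(\beta+\dot\beta), \tag{13}$$

$$-\omega\rho+(\lambda+\beta-\zeta)\dot\theta=\omega+\dot\omega, \tag{14}$$

$$\dot n+(1+\rho)n=\dot\theta\big(\omega\nu(\theta)-\zeta\gamma'(\theta)\big). \tag{15}$$

**Lemma 4.1.** *Let $\omega>0$ and $\beta\ge0$ be locally Lipschitz on $[1,+\infty)$, and put*

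$$N(t)=\int_1^te^{-(t-s)/2}\mu(s)\omega(s)^2ds.$$

*Assume that, as $t\to+\infty$,*

$$\mu\omega\to0,\qquad\beta+|\dot\beta|+|\dot\omega|=o(\omega),\qquad\beta\ge30N\ \text{ eventually}. \tag{16}$$

*For $t_0$ large, (13)–(15) has a solution on $[t_0,+\infty)$ such that*

$$\tfrac12\mu\omega\le\dot\theta\le\sqrt2\,\mu\omega,\quad|\rho|\le\tfrac1{10}\dot\theta,\quad|\zeta|\le\beta,\quad\|x\|=R,\quad R\omega\le\|v\|\le2R\omega. \tag{17}$$

*Suppose moreover that, for all sufficiently large $s$ and all $t>s$,*

$$\big(\beta(t)-\beta(s)\big)\int_s^t\rho+\big(\theta(t)-\theta(s)\big)\big(\omega(s)-\omega(t)\big)\ge0. \tag{18}$$

*Then (12) coincides, for large $t$, with a trajectory of a maximal monotone operator $T$ with $0\in T(0)$.*

*Proof.* 1) *Existence.* In the region $\|n\|<\omega(t)$, multiply (13) and (14) by $\mu$. We obtain a linear system for $(\rho,\dot\theta)$, with matrix $I+O(\mu\omega)$ and right-hand side $\mu\omega\,(o(1),1+o(1))$. Hence $\dot\theta=(1+o(1))\mu\omega$ and $\rho=o(\mu\omega)$, uniformly in this region. Choose $t_0$ so that, for $t\ge t_0$, the first two estimates in (17) hold there, together with $\dot\theta\le1/4$ and $30N\le\beta\le\omega$.

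We now have a differential equation for $(\theta,n)$. Its right-hand side is measurable in $t$ and, on bounded time intervals, bounded and Lipschitz in $(\theta,n)$. Start from $\theta(t_0)=0$, $n(t_0)=0$, and set $R(t)=\exp\int_{t_0}^t\rho$.

The functions $n_0=\langle n,\gamma(\theta)\rangle$ and $n_1=\langle n,\gamma'(\theta)\rangle$ satisfy

$$\dot n_0=-(1+\rho)n_0+\dot\theta n_1,\qquad\dot n_1=-(1+\rho)n_1-\dot\theta n_0.$$

They therefore vanish. By (15), $\frac d{dt}\|n\|+\frac34\|n\|\le2\mu\omega^2$, whence $\|n\|\le2N\le\beta/15\le\omega/15$. Thus the solution stays in the region, is global, and satisfies (17).

2) *The remainder $n$.* We claim that, for every $a\in\mathbb R$,

$$|\langle n(t),\gamma(\theta(t)+a)\rangle|\le30N(t)\,(1-K(a))\,e^{-|a|}. \tag{19}$$

Fix $t$ and $a$. For $\tau\le t$, put $f(\tau)=\langle n(\tau),\gamma(\theta(t)+a)\rangle$ and $a_\tau=a+\theta(t)-\theta(\tau)$. We have $(y^2+|y|)K(y)\le7e^{-|y|}$ for all real $y$, and $|a_\tau|\ge|a|-(t-\tau)/4$. By (11) and (15),

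$$|\dot f+(1+\rho)f|=\dot\theta\,|\omega a_\tau^2-\zeta a_\tau|K(a_\tau)\le10\,\mu(\tau)\omega(\tau)^2e^{-|a|}e^{(t-\tau)/4}.$$

Since $1+\rho\ge3/4$ and $f(t_0)=0$, we obtain $|f(t)|\le10N(t)e^{-|a|}$. On the other hand, $n_0=n_1=0$ and Taylor's formula give $|f(t)|\le\sqrt3N(t)a^2$. Use the first bound for $|a|\ge1$ and the second for $|a|\le1$. As $1-K(a)\ge\frac13\min\{1,a^2\}$, (19) follows.

3) *Monotonicity.* We have $\langle x,v\rangle=R^2\beta\ge0$. Let $s<t$, and indicate times by subscripts. Put $u=\theta_t-\theta_s$, $\sigma=\int_s^t\rho$ and $K=K(u)$. By (11),

$$\frac{\langle x_t-x_s,v_t-v_s\rangle}{R_sR_t}=\beta_t(e^\sigma-K)+\beta_s(e^{-\sigma}-K)+uK(\omega_s-\omega_t)-\langle n_t,\gamma(\theta_s)\rangle-\langle n_s,\gamma(\theta_t)\rangle.$$

Since $|\sigma|\le u$,

$$e^{\pm\sigma}-K=(1-K)e^{\pm\sigma}+K(e^{\pm\sigma}-1)\ge(1-K)e^{-u}\pm K\sigma.$$

By (19) and $\beta\ge30N$, the term $(1-K)e^{-u}(\beta_s+\beta_t)$ absorbs the two terms containing $n$. What remains is $K$ times the left-hand side of (18). Lemma 2.3 completes the proof. □

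### 4.2 Making the radius grow

The function $b$ below describes the pulses mentioned in the introduction.

**Proposition 4.2.** *Assume (4). Let $b\ge0$ be locally Lipschitz on $[1,+\infty)$, and put $J(t)=\int_1^ts\mu^2(b^2+\dot b^2)\,ds$. Suppose that, for $t\ge1$,*

$$b+|\dot b|\le\frac{C\lambda(t)}{t},\qquad-\int_1^t\mu(b+\dot b)\ge cJ(t)-C. \tag{20}$$

*Then there are $\kappa,c'>0$, a maximal monotone $T$ with $0\in T(0)$, and a trajectory such that, for large $t$,*

$$\|x(t)\|\ge c'e^{\kappa J(t)},\qquad\|v(t)\|^2\ge c'\|x(t)\|^2\int_t^{+\infty}b^2.$$

*Proof.* 1) *Choice of $\beta$ and $\omega$.* Set

$$w=b^2+\dot b^2+t^{-5/2}\lambda^2,\qquad\Omega(t)=t^{-1/2}\int_t^{+\infty}s^{1/2}w(s)\,ds.$$

By (20), $w\le C\lambda^2/t^2$. Using (4), we obtain

$$ct^{-3/2}\le\mu^2\Omega\le\frac Ct,\qquad-\dot\Omega=w+\frac\Omega{2t}\le\frac{C\lambda^2}{t^2}\le\frac{C\Omega}{\sqrt t}. \tag{21}$$

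Fubini's theorem and (4) give

$$\int_1^t\mu^2\Omega\le C\int_1^ts\mu^2w\,ds+Ct\mu(t)^2\Omega(t)\le CJ(t)+C. \tag{22}$$

For $\delta\in(0,1]$, to be fixed below, take

$$\omega^2=\delta^3\Omega,\qquad\beta=\delta^2b+30N.$$

The constants $c,C$ in this proof do not depend on $\delta$. By (21), $\Omega(s)\le e^{C\sqrt{t-s}}\Omega(t)$ for $s\le t$. Hence $N\le C\mu\omega^2$, and the same bound holds for $|\dot N|=|\mu\omega^2-N/2|$. Also $(\mu\Omega)^2\le C\Omega/t\le C|\dot\Omega|$. Therefore

$$q:=\beta+|\dot\beta|+\mu\omega^2\le C\delta^2|\dot\Omega|^{1/2}\le C\lambda/t. \tag{23}$$

Estimates (21) and (23) imply (16). Consider the solution given by Lemma 4.1. By (13) and (17), $|\rho|\le2\mu q$.

2) *Verification of (18).* Suppose first that $s<t\le2s$, so that $\mu\asymp\mu(s)$ on $[s,t]$. Put $Q=\int_s^t|\dot\Omega|^{1/2}$. By (23), the first term of (18) has modulus at most $C\delta^4\mu(s)Q^2$. By the Cauchy–Schwarz inequality, the second is at least

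$$c\mu(s)\int_s^t\omega\int_s^t|\dot\omega|\ge c\mu(s)\Big(\int_s^t|\omega\dot\omega|^{1/2}\Big)^2=\frac c2\,\delta^3\mu(s)Q^2.$$

So (18) holds if $\delta$ is small.

Suppose now that $t>2s$. Since $t^{1/4}\omega(t)$ is nonincreasing, $\omega(s)-\omega(t)\ge(1-2^{-1/4})\omega(s)\ge\omega(s)/10$. For large $s$ we also have $|\beta(t)-\beta(s)|\le\omega(s)$. Then (18) follows from $|\rho|\le\dot\theta/10$.

3) *Growth.* By (13) and (23),

$$\rho=-\mu(\beta+\dot\beta+\omega\dot\theta)+O(t^{-2})\ge-\delta^2\mu(b+\dot b)-C\delta^3\mu^2\Omega-Ct^{-2}.$$

With (20) and (22), this gives $\log R(t)\ge(c\delta^2-C\delta^3)J(t)-C_\delta$. Fix $\delta$ so small that step 2 applies and $\kappa=c\delta^2-C\delta^3>0$. The bound on $v$ follows from (17) and $\Omega(t)\ge\int_t^{+\infty}b^2$. □

### 4.3 The exact criterion

**Lemma 4.3.** *If (4) holds and (5) fails, there is a function $b$ as in Proposition 4.2 with $J(t)\to+\infty$.*

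*Proof.* Put $y=e^{-t}\mu=e^{-\ell}$. By (4),

$$y(t)\le Ce^{-(t-s)/2}y(s)\qquad(s\le t). \tag{24}$$

Thus $Y(t)=\int_0^ty$ is bounded, Lipschitz, strictly increasing and of class $C^1$. Let $\hat Y$ be its least concave majorant on $[0,+\infty)$, and let $\hat y$ be the right derivative of $\hat Y$. We have $\hat Y(0)=0$, and $\hat y(t)=y(t)$ at every $t>0$ where $\hat Y(t)=Y(t)$.

On each connected component $(a,a')$ of $\{\hat Y>Y\}$, the function $\hat Y$ is affine, with some slope $\sigma$. The component is bounded. Otherwise $\sigma=0$, because $0\le\hat Y\le\sup Y$, and then $Y(a)=\hat Y(a)\ge\sup Y$, which is impossible. At the endpoints we have $y(a)\le\sigma=y(a')$. By (24), $a'-a\le C$, uniformly over the components. By (4), it follows that $y\asymp\sigma$ and $\mu\asymp\mu(a)$ on $(a,a')$, again uniformly.

The function $g=-\log\hat y$ is nondecreasing, and it equals $\ell$ almost everywhere outside the components. Define $b=0$ outside the components, and

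$$b(t)=\frac{e^{-t}\big(\hat Y(t)-Y(t)\big)}{(1+a)\sigma^2}\quad\text{on }(a,a').$$

On $(a,a')$ we have

$$\mu(b+\dot b)=\frac{y(\sigma-y)}{(1+a)\sigma^2}.$$

Since $b(a)=0$ and $a'-a\le C$, this gives $b+|\dot b|\le C\lambda/(1+t)$ there. As $b$ vanishes at both endpoints, it is locally Lipschitz on $[0,+\infty)$, and $\dot b=0$ almost everywhere outside the components. This proves the first part of (20).

Over $(a,a')$ we have $\int(\sigma-y)=0$ and $\int(b+\dot b)^2=\int(b^2+\dot b^2)$. Consequently

$$-\int_a^{a'}\mu(b+\dot b)=\frac1{1+a}\int_a^{a'}\Big(1-\frac y\sigma\Big)^2\asymp\int_a^{a'}(1+t)\mu^2(b^2+\dot b^2)\asymp\int_a^{a'}\frac{|\ell-g|^2}{1+t}.$$

Sum over the components contained in $[1,t]$. At most two other components meet this interval, and they contribute $O(1)$. We obtain the second part of (20). Since (5) fails for $g$, we also obtain $J(t)\to+\infty$. □

**Theorem 4.4.** *Let $H$ be infinite-dimensional and let $\lambda$ satisfy (4). The following are equivalent:*

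*i) condition (5) holds;*

*ii) for every maximal monotone $T$ on $H$ having a zero, and every trajectory, $x(t)$ converges weakly to a zero of $T$;*

*iii) for every such $T$ and every trajectory, $x$ is bounded.*

*If they fail, there is a maximal monotone $T$ with $0\in T(0)$ and a trajectory with $\|x(t)\|\to+\infty$.*

*Proof.* Theorem 3.2 gives i) ⇒ ii). The uniform boundedness principle gives ii) ⇒ iii). If i) fails, Lemma 4.3 and Proposition 4.2 provide a trajectory with $\|x(t)\|\to+\infty$. □

**Remark 4.5.** The proof shows that it suffices to test (5) on the single function $g=-\log\hat y$. The operators we construct are maximal extensions of monotone sets. We do not claim that they are single-valued or smooth.

## 5 The case of a periodic parameter

A periodic parameter satisfies (4) with $p=0$. A bar denotes the mean of a periodic function. We use the fact that $\int_1^t\phi(s)\,ds/s=\bar\phi\log t+O(1)$ for bounded measurable periodic $\phi$.

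**Theorem 5.1.** *Let $\lambda$ be periodic.*

*i) If (3) holds, then for every maximal monotone $T$ having a zero, and every trajectory, $x(t)$ converges weakly to a zero of $T$ and $\|v(t)\|=o(t^{-1/2})$.*

*ii) If (3) fails and $H$ is infinite-dimensional, there are $\kappa>0$, a maximal monotone $T$ with $0\in T(0)$, and a trajectory such that, for large $t$,*

$$\|x(t)\|\ge ct^\kappa,\qquad\|v(t)\|\ge ct^{\kappa-1/2}.$$

*Proof.* i) Apply Theorem 3.2 with $g=\ell$.

ii) The function $\mu-\dot\mu=\mu^2(\lambda+\dot\lambda)$ is negative on a set of positive measure. Hence there is a smooth $\psi\ge0$, with the same period as $\lambda$, such that

$$\overline{\mu(\psi+\dot\psi)}=\overline{(\mu-\dot\mu)\psi}<0.$$

Take $b(t)=\psi(t)/t$. Both $J(t)$ and $-\int_1^t\mu(b+\dot b)$ are positive multiples of $\log t$, up to bounded terms. Moreover $\int_t^{+\infty}b^2\ge c/t$. Proposition 4.2 gives the result. □

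Thus, for periodic parameters, the constant $-1$ in (2) cannot be lowered, although $\lambda$ stays away from zero.

## 6 The case of a parameter between two constants

For $\Lambda>1$, put

$$\chi=\frac{(\sqrt\Lambda-1)^2}{2\sqrt\Lambda}.$$

### 6.1 An upper bound

Even when $x$ is unbounded, the residual tends to zero at a rate that does not depend on $\dot\lambda$.

**Theorem 6.1.** *Suppose that $0<\lambda_-\le\lambda(t)\le\Lambda\lambda_-$ for all $t$, and set $\alpha=1/(2+\chi)$. For every maximal monotone $T$ having a zero, every trajectory satisfies*

$$\|v(t)\|=O(t^{-\alpha}),\qquad\|x(t)\|=O(t^{1/2-\alpha}).$$

*Proof.* We may assume that $r=\|v\|$ never vanishes, since otherwise the trajectory is eventually constant. Take the constant $m=1/(\lambda_-\sqrt\Lambda)$. Then $\mu/m\in[\Lambda^{-1/2},\Lambda^{1/2}]$, so $(m-\mu)^2\le2\chi m\mu$. Put

$$E=\frac12\|x\|^2+mG+\frac m{2\lambda_-}r^2,\qquad\sigma=\frac D{r^2}=-\frac{\dot r}r.$$

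By (9), $\dot E\le2r\sqrt{\chi m\mu\sigma E}-m\mu r^2$. Hence $F=Er^\chi$ satisfies

$$\dot F\le-r^\chi\big(r\sqrt{m\mu}-\sqrt{\chi\sigma E}\big)^2.$$

In particular $F$ is nonincreasing, and $m\mu r^{2+\chi}\le-2\dot F+2\chi F(0)\sigma$.

Integrate this over an interval on which $\varrho/2\le r\le\varrho$. The right-hand side contributes at most $2F(0)(1+\chi\log2)$, so the interval has length at most $C\varrho^{-2-\chi}$. Summing over the values $\varrho=2^{-j}r(0)\ge r(t)$ gives $t\le Cr(t)^{-2-\chi}$. This is the first estimate. The second follows from (10), since $a_k=O(2^{k(1/2-\alpha)})$. □

### 6.2 A lower bound

**Theorem 6.2.** *Let $H$ be infinite-dimensional and $\Lambda>1$. There are a smooth periodic $\lambda$ with values in $[1/\Lambda,1]$, a maximal monotone $T$ with $0\in T(0)$, and a trajectory such that, for large $t$,*

$$\|v(t)\|\asymp t^{-\alpha},\qquad\|x(t)\|\asymp t^{1/2-\alpha},\qquad\text{where }\ 0<\alpha\le\frac1{2+10^{-5}\chi}.$$

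*Proof.* 1) *The periodic data.* Put $\varepsilon=1/(2\Lambda)$ and $\xi=(\Lambda-1)/(4\Lambda)<1/4$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(0,1)$, with integral $1/2$. For a period $\Pi>0$, to be chosen, define $\mu$ by

$$\mu(t)=1+(\Lambda-1)\varphi\big(t/(\varepsilon\Pi)\big)\quad\text{on }[0,\Pi].$$

Then $\bar\mu=1+\xi$, and $\mu=1$ outside $Z=[0,\varepsilon\Pi]+\Pi\mathbb Z$. Let $U=-U_2$ on $Z$ and $U=U_1$ elsewhere, where

$$U_2=\frac{200\sqrt\Lambda}\xi,\qquad U_1=\frac{100+\varepsilon U_2}{1-\varepsilon}\in\Big(100,\frac{400}\xi\Big].$$

Then $\bar U=100$, and

$$A:=-\overline{\mu U}=\xi U_2-100\ge100\sqrt\Lambda,\qquad B:=3\,\overline{U^2}\le\frac{540000}{\xi^2}.$$

Since $\xi^2\sqrt\Lambda\ge\chi/8$, we have

$$2A/B\ge10^{-5}\chi. \tag{25}$$

Let $\psi$ be the periodic solution of $\dot\psi+\psi=U-\mu$. As $\Pi\to0$, we have, uniformly in $t$,

$$\psi(t)\to100-\bar\mu,\qquad\int_0^{+\infty}e^{-s/2}\mu(t-s)\,ds\to2\bar\mu<2.5.$$

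Fix $\Pi$ so that $90\le\psi\le100$ and the last integral is at most $2.9$.

2) *The solution.* Put $w=3U^2-\mu U$. Then $w\ge1$ and $\bar w=A+B$. Define

$$\omega(t)=\Big(2\int_0^tw\Big)^{-1/2},\qquad\beta=\psi\omega^2.$$

We have

$$\dot\omega=-w\omega^3,\qquad\omega^2=\frac1{2(A+B)t}+O(t^{-2}).$$

By dominated convergence, $\limsup N/\omega^2\le2.9$. Thus (16) holds, and Lemma 4.1 provides a solution of (13)–(15). Equation (13) gives $\rho=O(\omega^2)$. Using (14), and then (13) again, we find

$$\dot\beta=\dot\psi\,\omega^2+O(\omega^4),\qquad\dot\theta=\mu\omega+O(\omega^3),\qquad\rho=-\mu U\omega^2+O(\omega^4). \tag{26}$$

3) *Verification of (18).* The first term of (18) has modulus at most $C_1\omega(s)^3(\theta(t)-\theta(s))$ for some constant $C_1$. Put $h=2C_1$. If $t\ge s+h$ and $s$ is large, then

$$\omega(s)-\omega(t)\ge\omega(s)-\omega(s+h)\ge\tfrac h2\,\omega(s)^3,$$

and (18) follows.

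Now let $s<t\le s+h$, and take all integrals over $I=[s,t]$. We have $\omega=(1+o(1))\omega(s)$ on $I$ as $s\to+\infty$. By (26), the left-hand side of (18), divided by $\omega(s)^4$, equals

$$-\int\dot\psi\int\mu U+\int\mu\int w=3\int\mu\int U^2-\int(U-\psi)\int\mu U, \tag{27}$$

up to an error $o(1)(t-s)^2$, uniformly in $t$.

Both $U-\psi$ and $\mu U$ are positive outside $Z$ and negative on $Z$. Split their integrals accordingly, and discard the two nonpositive cross products. This gives

$$\int(U-\psi)\int\mu U\le\big(U_1^2\,|I\setminus Z|+2U_2^2\,|I\cap Z|\big)\int\mu\le2\int\mu\int U^2.$$

So (27) is at least $\int\mu\int U^2\ge(t-s)^2$, and (18) holds for large $s$.

4) *The exponents.* By (26),

$$\log R(t)=\frac A{2(A+B)}\log t+O(1).$$

By (17), the stated estimates hold with $\alpha=1/(2+2A/B)$. Inequality (25) completes the proof. □

**Remark 6.3.** Let $\alpha^*(\Lambda)$ be the supremum of the exponents $\alpha$ such that $\|v(t)\|=O(t^{-\alpha})$ holds for all Hilbert spaces, operators, parameters and trajectories as in Theorem 6.1. We have proved

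$$\frac1{2+\chi}\le\alpha^*(\Lambda)\le\frac1{2+10^{-5}\chi}.$$

Thus $\alpha^*(\Lambda)\asymp\Lambda^{-1/2}$ as $\Lambda\to+\infty$, and $\frac12-\alpha^*(\Lambda)\asymp(\Lambda-1)^2$ as $\Lambda\to1$. We have not determined $\alpha^*(\Lambda)$ exactly.

## 7 Subdifferentials and finite-dimensional spaces

The preceding examples require both infinite dimension and an operator that is not a subdifferential.

**Theorem 7.1.** *Assume (4), and let $T$ be maximal monotone with a zero. Suppose that either*

*a) $T=\partial f$, with $f$ convex, proper and lower semicontinuous; or*

*b) $\dim H=d<+\infty$.*

*Then, along every trajectory, $x(t)$ converges weakly to a zero of $T$, and $\|v(t)\|=o(\lambda(t)/\sqrt t)$.*

*Proof.* By Lemma 2.2, it suffices to show that $\sum a_k<+\infty$.

a) Put $F=f(x)-\min f$, so that $0\le F\le G$. By [4, Theorem 5.1], $F$ is locally Lipschitz and $\dot F=\langle\dot x,v\rangle$. Let

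$$\tau(t)=\int_0^t\mu,\qquad E=\frac12\|x\|^2+\tau F+\frac14\tau^2\|v\|^2.$$

For large $t$ we have $\tau\ge4\mu$. Then (7) and (8) give

$$\dot E\le\mu\|x\|\sqrt D-\Big(\frac{\tau^2}2-\tau\mu\Big)D\le\frac{\mu^2}{\tau^2}\|x\|^2\le\frac C{t^2}E.$$

So $E$ is bounded. Hence $\|v(t)\|=O(\lambda(t)/t)$ and $a_k=O(2^{-k/2})$.

b) We show that on distant blocks where $a_k$ is large, the values of $v$ are nearly orthogonal on average. In dimension $d$ there can be only few such blocks.

Let $0<\eta\le1/2$. Call $k$ *large* if $a_{k+1}\ge\eta S_{k+1}$. The constants below do not depend on $\eta$. For large $k$, the inequalities $a_{k+1}/a_k\le Cr_{k+1}/r_k\le C$ and $a_k\le S_k\le S_{k+1}$ give

$$S_k\le Ca_k/\eta,\qquad r_{k+1}\ge c\eta r_k>0. \tag{28}$$

Put $\tau_k=\int_{I_k}\mu\asymp2^k\mu_k$, and let $\pi_k$ be the probability measure $\mu\,dt/\tau_k$ on $I_k$.

Take large indices $i<j$. For $s\in I_i$ and $t\in I_j$, define

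$$\Sigma(s,t)=\langle v(s),x(t)\rangle+\langle x(s),v(t)\rangle,\qquad\phi(s,t)=\langle v(s),v(t)\rangle.$$

Monotonicity of $T$ gives $\Sigma\le G(s)+G(t)$, and hence $|\Sigma|\le2G(s)+2G(t)-\Sigma$. By (10), (28) and $r_j\le r_i$,

$$\iint|\Sigma|\,d\pi_id\pi_j\le CS_j\Big(\frac{S_i}{\tau_i}+\frac{S_j}{\tau_j}\Big)\le C\eta^{-1}2^{-i/2}r_iS_j.$$

Also $|\Sigma|\le Cr_iS_j$. So the norm of $\Sigma$ in $L^2(\pi_i\otimes\pi_j)$ satisfies

$$\|\Sigma\|_2\le C\eta^{-1/2}2^{-i/4}r_iS_j. \tag{29}$$

By (1),

$$\mu(t)\phi=-\partial_t\Sigma+\langle x(s)-\mu(t)v(s),\dot v(t)\rangle.$$

Multiply by $\phi$, integrate by parts over $t\in I_j$, and then integrate against $\pi_i$. We have $|\phi|\le r_ir_j$, $|\partial_t\phi|\le r_i\|\dot v(t)\|$ and $\int_{I_j}\|\dot v\|^2\le r_j^2$. Therefore

$$\tau_j\iint\phi^2\,d\pi_id\pi_j\le Cr_i^2r_jS_j+C2^{j/2}r_ir_j\|\Sigma\|_2+C2^{j/2}r_ir_j^2(S_i+\mu_jr_i).$$

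Using (28), (29), $\tau_jr_j\asymp2^{j/2}a_j$ and $\mu_i\le L\mu_j$, we obtain

$$\iint\phi^2\,d\pi_id\pi_j\le C\eta^{-2}\big(2^{-i/4}+2^{-(j-i)/2}\big)r_i^2r_j^2. \tag{30}$$

For large $k$, consider the positive semidefinite matrix of trace one

$$M_k=\int v\otimes v\,d\pi_k\Big/\int\|v\|^2d\pi_k.$$

By (28), its denominator is at least $c\eta^2r_k^2$. By (30), there is an integer $k_0\le C\log(d/\eta)$ such that $\operatorname{tr}(M_iM_j)\le1/(2d)$ whenever $i,j$ are large, $i\ge k_0$ and $j-i\ge k_0$.

Take $n$ large indices, all at least $k_0$ and congruent modulo $k_0$. If $M$ is the sum of their matrices, then

$$n^2=(\operatorname{tr}M)^2\le d\operatorname{tr}(M^2)\le dn+n^2/2.$$

Thus $n\le2d$, and there are at most $(2d+1)k_0$ large indices in all.

Apply this with $\eta=2^{-q}$, $q\ge1$. The number of $k$ with $2^{-q}\le a_{k+1}/S_{k+1}<2^{1-q}$ is $O(q)$. Hence $\sum a_k/S_k<+\infty$. Since $S_{k-1}/S_k=1-a_k/S_k$, the sequence $(S_k)$ is bounded, as required. □

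## 8 Examples

Call a parameter satisfying (4) *admissible* if it satisfies (5). By Theorem 4.4, admissible parameters always give weak convergence. Every other parameter satisfying (4) allows a trajectory that tends to infinity, in any infinite-dimensional space.

### 8.1 Sinusoidal parameters

Let $\lambda(t)=1+\varepsilon\sin(\omega t)$, with $0<\varepsilon<1$ and $\omega>0$. The minimum of $\lambda+\dot\lambda$ is $1-\varepsilon\sqrt{1+\omega^2}$. By Theorem 5.1, $\lambda$ is admissible exactly when

$$\varepsilon\sqrt{1+\omega^2}\le1.$$

An arbitrarily small ripple therefore allows polynomial growth once its frequency is high enough.

### 8.2 Nonincreasing parameters with steep drops

Every nonincreasing $\lambda$ satisfying (4) is admissible, even if $\liminf\dot\lambda/\lambda=-\infty$.

To see this, let $g(t)=\max_{[0,t]}\ell$ and $e=g-\ell$. By the proof of Lemma 3.1, $e$ is bounded. We have $\dot e=-1-\dot\lambda/\lambda$ on $\{e>0\}$, and $\dot e=0$ almost everywhere else. Since $e(0)=0\le e(t)$, the set $\{e>0\}\cap[0,t]$ has measure at most $\log(\lambda(0)/\lambda(t))=O(\log t)$. Summing over dyadic intervals gives (5).

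### 8.3 Vanishing oscillations

For $p\ge0$ and $a>0$, let

$$\lambda(t)=(1+t)^{-p}\exp\big(\varepsilon(t)\sin t^2\big),\qquad\varepsilon(t)=\big(\log(e+t)\big)^{-a}.$$

This parameter is admissible if and only if $a>1/2$.

If $a>1/2$, take $g(t)=t-p\log(1+t)$ for large $t$, extended by a constant to the left.

Suppose that $a\le1/2$. The interval $Q_k=\{t\ge0:\ 2k\pi\le t^2\le2(k+1)\pi\}$ has length $o(\varepsilon_k)$, where $\varepsilon_k=\min_{Q_k}\varepsilon$. It contains an interval on which $\sin t^2\ge1/2$, followed by one on which $\sin t^2\le-1/2$. For large $k$, both have length at least $|Q_k|/4$, and the values of $\ell$ on the first exceed those on the second by at least $\varepsilon_k/2$. Any nondecreasing $g$ thus differs from $\ell$ by at least $\varepsilon_k/4$ throughout one of them. Since $\int^{+\infty}\varepsilon(t)^2dt/t=+\infty$, condition (5) fails.

For $p=0$, this gives unbounded trajectories with a smooth parameter that converges to $1$.
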